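\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vd}{V^{\mathrm{det}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Deep Value MPC with Sparse Rewards:\\
The Sharp Learning Time and an Exponentially Faster Actor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many actor-critic rounds Deep Value Model
Predictive Control (DMPC) needs to learn from a binary reward. With an exact
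critic, the answer is asymptotically $\log(1/p)/\log M$, where $p$ is the
success probability of the initial policy and $M$ is the reward divided by the
noise level $\lambda$. The law is the same for every control-affine system,
every arrangement of targets and walls, and every planning horizon. It is also
the sharp iteration count of Howard's policy iteration on these tasks, because
the DMPC running cost cancels the lookahead exactly. At small noise it amounts
to order $1/(\lambda\log(1/\lambda))$ rounds, and the lower bound extends to
all bounded sparse rewards. We then construct a deterministic MPC actor whose
lookahead is effective. For smooth, possibly nonconvex and underactuated tasks
of duration $T$ in dimension $d$, it reaches the stochastic optimum to accuracy
$\lambda\varepsilon$ with planning horizon $H$ in
$T/H+\frac d2\log(1/\lambda)+\log_2\log_2(2/\varepsilon)+O(1)$ rounds.
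\end{abstract}

\section{Introduction}

An agent that is paid only for success sees almost no reward at the start of
training. Its critic is nearly flat away from the goal, and the informative
region has to grow from round to round until it contains the initial state. The
speed of this growth decides whether the task can be learned.

Model Predictive Control (MPC) is a natural way to speed it up, since a planner
can reach the informative region from far away. Fast trajectory optimizers,
however, ignore noise. With the critic as terminal cost only, as in
\cite{polo}, a deterministic optimizer solves the wrong problem even when the
critic is perfect.

Farshidian, Hoeller and Hutter \cite{dmpc} removed this bias by building the
running cost from the critic as well. Their algorithm, Deep Value MPC (DMPC),
has the stochastic optimum as a fixed point. Their simulations with sparse and
binary signals suggest that the running cost and a long horizon both accelerate
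learning. Their analysis of the running cost assumes that the optimal value
function is known, so it leaves open how fast the loop converges and what the
lookahead contributes.

In this work, we answer both questions for an exact critic. On any sparse task,
one round of DMPC multiplies the success probability by at most $8M$, where $M$
is the ratio of reward to noise (Theorem~\ref{thm:lower}). On any binary task,
growth at a rate of order $M$ is attained, and the policy is nearly optimal
soon after it first succeeds (Theorem~\ref{thm:binary}). This gives the
learning time with its leading constant on every instance. The planning horizon
plays no part in it.

We also show that deterministic planning can do exponentially better. An actor
that solves two MPC problems and follows the cheaper plan still converges to
the stochastic optimum, and on smooth tasks its number of rounds is logarithmic
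in the inverse noise level (Theorem~\ref{thm:look}).

\section{Problem Formulation}

The state $s_t\in\R^d$ and the input $u_t\in\R^m$ obey
\begin{equation}\label{eq:sde}
 ds_t=\big(f(t,s_t)+g(t,s_t)u_t\big)\,dt+\sqrt\lambda\,g(t,s_t)\,dB_t,
 \qquad 0\le t\le T,
\end{equation}
where $B$ is a standard Brownian motion. The functions $f,g$ are continuous and
uniformly Lipschitz in the state. No rank condition is placed on $g$, and we
write $\Xi=gg^\top$. The agent minimizes
\[
 \E\Big[S+\tfrac12\int_0^T|u_t|^2dt\Big],
\]
where $S$ is a bounded measurable function of the trajectory. The standard
choice is
\begin{equation}\label{eq:standard}
 S=\int_0^Tq(t,s_t)\,dt+q_f(s_T).
\end{equation}
This is the model of \cite{dmpc} after rescaling the input and absorbing the
discount into $q$ and $q_f$. A general $S$ also covers episodes that end at a
wall.

A \emph{sparse task} has a fixed initial state and a cost
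\[
 S=S^{\rm b}-r,\qquad 0\le r\le\bar r\,\one_A .
\]
Here $A$ is an arbitrary event, called success, and $S^{\rm b}$ is an arbitrary
bounded background cost, such as a cost for losing balance. Learning starts
from the policy $\pi_0$ that is optimal for $S^{\rm b}$. If $S^{\rm b}=0$, this
is $u=0$. The task is \emph{binary} if $r=\bar r\,\one_A$. We put
\[
 M=\bar r/\lambda,
\]
assume $M\ge1$, and denote by $p$ the success probability of $\pi_0$.

\section{Preliminaries}

\paragraph{Policies and Values}
Let $\Pb$ be the probability measure of the uncontrolled system, $W$ its
Brownian motion, and $(\cF_t)$ the augmented filtration of $W$ and the
independent initial state. A subscript $t$ on an expectation means conditioning
on $\cF_t$. We describe a policy $\pi$ by the progressive process
$a=u/\sqrt\lambda$. It is \emph{admissible} if $\E_\tau\int_\tau^T|a|^2dt$ is
bounded by a constant for all stopping times $\tau$.

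We use the following facts about such processes \cite[Chapters 2 and 3]{kaz}.
The stochastic exponential of $\int a\cdot dW$ is the density of a probability
measure $\Pb^\pi$ equivalent to $\Pb$. Under $\Pb^\pi$, the process
$W^\pi=W-\int a\,dt$ is a Brownian motion, so \eqref{eq:sde} holds. Replacing
$\Pb$ by $\Pb^\pi$ does not change the class of admissible processes. As usual,
$W^\pi$ inherits the martingale representation property.

The normalized value of $\pi$ is the bounded continuous process
\begin{equation}\label{eq:Y}
 Y^\pi_t=\E^\pi_t\Big[\frac S\lambda+\frac12\int_t^T|a|^2d\tau\Big],
 \qquad dY^\pi=-\tfrac12|a|^2dt+Z^\pi\cdot dW^\pi .
\end{equation}
The second equation defines $Z^\pi$, and It\^o's formula for $(Y^\pi)^2$ shows
that $Z^\pi$ is admissible. For the cost \eqref{eq:standard}, the cost-to-go is
$V^\pi_t=\lambda Y^\pi_t-\int_0^tq\,d\tau$. If it is a smooth function
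$V^\pi(t,s_t)$, then $\sqrt\lambda Z^\pi=g^\top\partial_xV^\pi$.

\paragraph{Path Integral Optimal Control}
The optimal value is given by the path integral formula \cite{kappen}
\begin{equation}\label{eq:Ystar}
 Y^*_t=-\log\E_t\,e^{-S/\lambda},\qquad
 dY^*=\tfrac12|Z^*|^2dt+Z^*\cdot dW .
\end{equation}
The policy $a^*=-Z^*$ is admissible. Given the initial state, its law $\Pb^*$
has density proportional to $e^{-S/\lambda}$. Subtracting \eqref{eq:Ystar} from
\eqref{eq:Y} gives
\begin{equation}\label{eq:gap}
 Y^\pi_t-Y^*_t=\tfrac12\E^\pi_t\int_t^T|a-a^*|^2d\tau\ \ge0 .
\end{equation}
At $t=0$ this is $\KL(\Pb^\pi\Vert\Pb^*)$, given the initial state. We define
the \emph{uniform gap}
\[
 \Gamma(\pi)=\esssup\,\sup_{t\le T}\,(Y^\pi_t-Y^*_t).
\]

\paragraph{Cross Entropy}
A small uniform gap makes $\pi$ a good importance sampler. Put $e=a^*-a$. If
$\Gamma(\pi)<1/12$, then
\begin{equation}\label{eq:chi}
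 e^{\KL(\Pb^*\Vert\Pb^\pi)}
 \le\E^\pi\Big(\frac{d\Pb^*}{d\Pb^\pi}\Big)^2
 \le\Big(\E^\pi e^{6\int_0^T|e|^2dt}\Big)^{1/2}
 \le\big(1-12\,\Gamma(\pi)\big)^{-1/2}.
\end{equation}
The first step is Jensen's inequality. The second is the Cauchy--Schwarz
inequality against the stochastic exponential of $4\int e\cdot dW^\pi$. The
third follows from \eqref{eq:gap} and Khasminskii's inequality \cite{kaz}: if
$\E_\tau\int_\tau^T|v|^2dt\le\alpha<1$ for all $\tau$, then
$\E_0\exp\int_0^T|v|^2dt\le(1-\alpha)^{-1}$.

\section{Deep Value MPC with and without Lookahead}

\paragraph{Critic}
In each round the critic returns the exact value of the current policy, and the
actor solves its trajectory optimization problems globally and re-plans
continuously. We count rounds, that is, policy evaluations. This separates the
effect of the actor from that of function approximation.

\paragraph{DMPC Actor}
Given a critic $\hat V$, the actor of \cite[Algorithm 1]{dmpc} minimizes
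\begin{equation}\label{eq:dmpc}
 \hat V(t+H,x(t+H))+\int_t^{t+H}\big(l(\tau,x)+\tfrac12|u|^2\big)d\tau,
 \qquad
 l=-\partial_t\hat V-f^\top\partial_x\hat V+\tfrac12|g^\top\partial_x\hat V|^2,
\end{equation}
subject to $\dot x=f+gu$ and $x(t)=s_t$, with the horizon truncated at $T$.

\begin{proposition}\label{prop:greedy}
Let $\hat V$ be continuously differentiable with $g^\top\partial_x\hat V$
bounded. For every $H>0$, the minimum of \eqref{eq:dmpc} is $\hat V(t,s_t)$,
and the optimal plans are those that follow the feedback
$u=-g^\top\partial_x\hat V$.
\end{proposition}
\begin{proof}
Along any plan,
$l+\frac12|u|^2=-\frac d{d\tau}\hat V(\tau,x(\tau))
+\frac12|u+g^\top\partial_x\hat V|^2$. Integrate over the horizon.
\end{proof}

Hence one round of DMPC is the update
\begin{equation}\label{eq:PI}
 a_{k+1}=-Z^{\pi_k},
\end{equation}
which is Howard's policy iteration. We take \eqref{eq:PI} as the definition of
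the actor when the critic is not smooth. The simulations in \cite{dmpc} add a
stabilizing term to \eqref{eq:dmpc} and use an approximate solver, so the
proposition does not contradict the horizon dependence observed there.

\paragraph{Lookahead Actor}
Our second actor is defined under the following assumption, which the results
on DMPC do not need.

\begin{assumption}\label{ass}
The cost is \eqref{eq:standard}. The functions $f,g,q,q_f$ and all their state
derivatives are bounded and continuous. The initial state has a positive
density, $\lambda\le1$, and $\pi_0$ is the policy $u=0$.
\end{assumption}

Call a function $K$-\emph{semiconcave} if subtracting $\frac K2|x|^2$ makes it
concave. Let $\Vd$ be the optimal value function of the noise-free problem, and
fix $K>0$ such that every $\Vd(t,\cdot)$ is $K$-semiconcave. Let $H=T/n$ for an
integer $n$, and $T_j=jH$. The heuristic function at time $T_j$ is the least
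$K$-semiconcave majorant of the critic, a Lasry--Lions envelope \cite{ll}:
\begin{equation}\label{eq:env}
 \phi_j(x)=\min_z\Big\{c_j(z)+\tfrac K2|x-z|^2\Big\},\qquad
 c_j(z)=\esssup\Big(V^\pi_{T_j}-\tfrac K2|s_{T_j}-z|^2\Big).
\end{equation}
The envelope fills in dips of the critic that are too narrow for a noisy system
to exploit. For $T_{j-1}\le t<T_j$, the actor solves
\begin{equation}\label{eq:U}
 U(t,s_t)=\min_u\Big\{\phi_j(x(T_j))
 +\int_t^{T_j}\big(q(\tau,x)+\kappa\lambda+\tfrac12|u|^2\big)d\tau\Big\}
\end{equation}
with the same deterministic dynamics. The premium $\kappa\lambda$ pays for the
neglected noise. The constants $K$ and $\kappa$ depend only on bounds for the
data, and not on $\lambda$ or $H$ (Appendix~\ref{app:det}).

\paragraph{Actor-Critic Interaction}
The lookahead actor follows the plan \eqref{eq:U} when it is cheaper than the
plan \eqref{eq:dmpc}, whose cost is the critic's own value. Removing this
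option from Algorithm~\ref{alg} gives back DMPC.

\begin{algorithm}[ht]
\caption{Deep Value MPC with lookahead}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
 \State Evaluate $\pi_k$ and form the heuristic functions \eqref{eq:env}
 \State Where $U(t,s_t)<V^{\pi_k}_t$, let $\pi_{k+1}$ apply the first input of
 the plan \eqref{eq:U}
 \State Elsewhere, let $\pi_{k+1}$ apply the DMPC input \eqref{eq:PI}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:newton}
With either actor, $Y^{\pi_{k+1}}\le Y^{\pi_k}$, and $\Gamma_k=\Gamma(\pi_k)$
satisfies
\[
 \Gamma_{k+1}\le\Gamma_k-1+e^{-\Gamma_k}.
\]
In particular, for $0<\varepsilon\le1$ we have $\Gamma_{k+j}\le\varepsilon$
whenever $j\ge\Gamma_k+\log_2\log_2(2/\varepsilon)+2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:newton}.
\end{proof}

\section{Properties of the Two Actors}

\subsection{Role of the Running Cost}

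Consider a sparse task, and let $p_k=\Pb^{\pi_k}(A)$. Let $Y^{\rm b}$ be the
optimal normalized value for the background cost. The process
\[
 w_k=Y^{\rm b}-Y^{\pi_k}
\]
is the gain, in units of $\lambda$, that the critic attributes to the reward.
Our first theorem limits the speed of learning.

\begin{theorem}\label{thm:lower}
The following hold on every sparse task.
\begin{itemize}
\item[(a)] The DMPC iterates satisfy $p_{k+1}\le8M\,p_k$. Consequently,
\[
 p_k\le(8M)^kp,\qquad 0\le\lambda w_k(0)\le\bar r\,(8M)^kp .
\]
\item[(b)] Let $0<\delta<1$, and let $\pi_1,\pi_2,\dots$ be any admissible
policies such that $\pi_{k+1}$ agrees with $\pi_0$ wherever
$\lambda w_k\le\delta\bar r$. Then $p_k\le\delta^{-k}p$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (b) covers any actor that waits until the critic shows a gain at the
current state, with relative resolution $\delta$. Part (a) says that DMPC is no
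faster than this limit at resolution $1/(8M)$, although its critic is exact.
For binary rewards, the bound is attained to leading order on every instance.

\begin{theorem}\label{thm:binary}
For every $\theta\in(0,1)$ there is a number $M_\theta$, depending on $\theta$
alone, with the following property. Consider any binary task with
$M\ge M_\theta$ and $L:=\log(1/p)\le(1-\theta)M$. The DMPC iterates satisfy
\begin{equation}\label{eq:success}
 1-p_{k+1}\le\max\big\{p^{-1}(\theta M/4)^{-k},\ e^{-\theta M/2}\big\}.
\end{equation}
Moreover, the first round $k_*$ with $\KL(\Pb^{\pi_k}\Vert\Pb^*)\le1/M$
satisfies
\begin{equation}\label{eq:kstar}
 \frac{L-\log(2/\theta)}{\log(8M)}\ \le\ k_*\ \le\
 \frac{L}{\log(\theta M/4)}+100\log M .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:binary}.
\end{proof}

If $M\to\infty$ and $L/\log^2M\to\infty$ with $\theta$ fixed, we obtain
\begin{equation}\label{eq:law}
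 k_*=(1+o(1))\,\frac{\log(1/p)}{\log M}.
\end{equation}
The transition is abrupt. For fixed $\beta\in(0,1)$, the success probability
tends to zero at round $\lfloor(1-\beta)L/\log M\rfloor$ and to one at round
$\lceil(1+\beta)L/\log M\rceil$. The hypothesis on $L$ says that the reward is
worth the effort. Indeed, the optimal policy succeeds with probability
$pe^M/(1-p+pe^M)$, which is exponentially small when $L\ge(1+\theta)M$.

The law does not involve the dynamics for a structural reason. On a binary
task, $w_k$ is a function of the conditional success probability of $\pi_0$,
and this function depends only on $k$ and $M$.

\subsection{Role of the Heuristic Function}

The lookahead actor escapes Theorem~\ref{thm:lower}(b) because it acts where
the critic is flat.

\begin{theorem}\label{thm:look}
Under Assumption~\ref{ass}, there is a constant $C$, independent of $\lambda$,
$H$ and $\varepsilon\in(0,1/24]$, such that Algorithm~\ref{alg} satisfies
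$\Gamma(\pi_k)\le\varepsilon$ for all
\[
 k\ \ge\ \frac TH+\frac d2\log\frac1\lambda+\log_2\log_2\frac2\varepsilon+C .
\]
For these $k$ and almost every initial state, the cost of $\pi_k$ is within
$\lambda\varepsilon$ of the stochastic optimum. Both
$\KL(\Pb^*\Vert\Pb^{\pi_k})$ and the variance of the importance weight
$d\Pb^*/d\Pb^{\pi_k}$ are at most $12\varepsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:look}.
\end{proof}

The first $T/H$ rounds carry the deterministic solution back to time zero
through the heuristic functions. What remains is the effect of the noise, which
is at most $\frac d2\log(1/\lambda)+C$ in units of $\lambda$.
Lemma~\ref{lem:newton} removes about one unit per round and then converges
quadratically. No convexity, controllability or uniqueness of optimal plans is
used.

\section{Results}

We now apply the theorems to fixed tasks as the noise decreases.

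\paragraph{Influence of the Running Cost}
Take a binary task with fixed reward $\bar r$, and suppose that
$\lambda\log p\to-I$ with $0<I<\bar r$. By \eqref{eq:law}, DMPC needs
\[
 (1+o(1))\,\frac{I}{\lambda\log(1/\lambda)}
\]
rounds. Increasing the reward by a constant factor does not change the leading
term. For example, let $f=0$, $g=1$, $s_0=0$, $T=1$ and $S^{\rm b}=0$, with a
unit reward for $s_1\ge1$. The Gaussian tail gives $I=1/2$.

\paragraph{Influence of the Horizon}
Both actors can be run on a smooth reaching task, and there they are
exponentially far apart.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, let $q=0$ and $q_f=-\rho$, where $\rho\ge0$ has
compact support. Let $\mathcal K$ be a compact set of states $x$ such that
$\Vd(0,x)<0$ and the uncontrolled noise-free trajectory from $x$ ends outside
the support of $\rho$. There is $c>0$ such that, for small $\lambda$ and almost
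every initial state in $\mathcal K$:
\begin{itemize}
\item[(a)] DMPC, with any horizon, is suboptimal by at least $c$ in every round
$k\le c/(\lambda\log(1/\lambda))$.
\item[(b)] Algorithm~\ref{alg}, with any fixed horizon, is suboptimal by at
most $\lambda^2$ after $(\frac d2+o(1))\log(1/\lambda)$ rounds.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

On every sparse task $\Gamma_0\le M$. By Lemma~\ref{lem:newton}, part (a) is
therefore sharp up to the logarithm.

\section{Related Work}

The closest work is \cite{dmpc}, which builds on the use of a learned terminal
cost in \cite{polo}. Bertsekas \cite{bert} interprets MPC with such a cost as a
Newton step, and Efroni et al.\ \cite{efroni} analyze policy iteration with
exact stochastic lookahead. Our planner has access only to the noise-free
model. Proposition~\ref{prop:greedy} is the familiar completion of squares from
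inverse optimal control, and is related to potential-based shaping \cite{ng}.
Improving on the minimum of several upper estimates is the idea of parallel
rollout \cite{chang}.

The link between policy iteration and Newton's method goes back at least to
Puterman and Brumelle \cite{pb}; see \cite{li} for regularized problems. For
diffusions, Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite{kss} prove exponential
convergence through backward stochastic equations, a viewpoint that we also
use. Ma, Wang and Zhang \cite{mwz} obtain super-exponential rates under uniform
ellipticity. Gomes et al.\ \cite{gomes} prove global geometric and local
quadratic convergence for viscous Hamilton--Jacobi equations. These are upper
bounds at a fixed noise level. For a scheme with mesh size $h$, Cho and Kim
\cite{cho} show that order $h^{-1}\log(1/h)$ iterations suffice, and note that
they have no matching lower bound. Lower bounds for finite decision processes,
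such as \cite{fearnley}, use specially constructed instances. We know of no
earlier asymptotically exact iteration count that holds for a whole class of
controlled diffusions.

Theorem~\ref{thm:look} uses a vanishing viscosity estimate
(Lemma~\ref{lem:visc}). Its rate $\frac d2\lambda\log(1/\lambda)$ is due to
Chaintron and Daudin \cite{cd} for $f=0$ and $g=I$; see \cite{qi} for work on
degenerate viscosity. We prove the version that we need by the classical
exponential weight method of Agmon and Davies \cite{davies}.

\section{Conclusion and Future Work}

The DMPC running cost removes the bias of deterministic planning, but it also
removes the planning. The resulting loop learns a binary task in
$\log(1/p)/\log M$ rounds to leading order, whatever the system. A second plan
with a noise premium restores the lookahead without restoring the bias, and on
smooth sparse tasks it saves exponentially many rounds.

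Our bounds count exact policy evaluations. They do not measure the samples used
by the critic or the work of global trajectory optimization. Two questions also
remain within the exact model: whether Theorem~\ref{thm:look} extends to hard
walls and discontinuous rewards, and whether the logarithmic gap for non-binary
rewards can be closed.

\begin{thebibliography}{99}\small
\bibitem{dmpc} F. Farshidian, D. Hoeller, M. Hutter. Deep value model
predictive control. \emph{CoRL}, 2019. arXiv:1910.03358.
\bibitem{polo} K. Lowrey, A. Rajeswaran, S. Kakade, E. Todorov, I. Mordatch.
Plan online, learn offline: efficient learning and exploration via model-based
control. \emph{ICLR}, 2019.
\bibitem{kaz} N. Kazamaki. \emph{Continuous Exponential Martingales and BMO}.
Lecture Notes in Math.\ 1579, Springer, 1994.
\bibitem{kappen} H. J. Kappen. Path integrals and symmetry breaking for optimal
control theory. \emph{J. Stat. Mech.}, P11011, 2005.
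\bibitem{ll} J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert
spaces. \emph{Israel J. Math.} 55, 1986.
\bibitem{bert} D. P. Bertsekas. Model predictive control and reinforcement
learning: a unified framework based on dynamic programming. arXiv:2406.00592.
\bibitem{efroni} Y. Efroni, G. Dalal, B. Scherrer, S. Mannor. Beyond the
one-step greedy approach in reinforcement learning. \emph{ICML}, 2018.
\bibitem{ng} A. Y. Ng, D. Harada, S. Russell. Policy invariance under reward
transformations. \emph{ICML}, 1999.
\bibitem{chang} H. S. Chang, R. Givan, E. K. P. Chong. Parallel rollout for
online solution of partially observable Markov decision processes.
\emph{Discrete Event Dyn. Syst.} 14, 2004.
\bibitem{pb} M. L. Puterman, S. L. Brumelle. On the convergence of policy
iteration in stationary dynamic programming. \emph{Math. Oper. Res.} 4, 1979.
\bibitem{li} Z. Li et al. Bridging the gap between Newton--Raphson method and
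regularized policy iteration. arXiv:2310.07211.
\bibitem{kss} B. Kerimkulov, D. \v{S}i\v{s}ka, L. Szpruch. Exponential
convergence and stability of Howard's policy improvement algorithm for
controlled diffusions. \emph{SIAM J. Control Optim.} 58, 2020.
\bibitem{mwz} J. Ma, G. Wang, J. Zhang. Convergence analysis for
entropy-regularized control problems: a probabilistic approach.
arXiv:2406.10959.
\bibitem{gomes} D. A. Gomes, X. Guo, Y. Kim, H. V. Tran, Y. P. Zhang. Newton's
method and policy iterations for viscous Hamilton--Jacobi equations.
arXiv:2611.15678.
\bibitem{cho} N. Cho, Y. Kim. Policy iteration for stationary discounted
Hamilton--Jacobi--Bellman equations: a viscosity approach. arXiv:2604.10191.
\bibitem{fearnley} J. Fearnley. Exponential lower bounds for policy iteration.
\emph{ICALP}, 2010.
\bibitem{cd} L.-P. Chaintron, S. Daudin. Optimal rate of convergence in the
vanishing viscosity for quadratic Hamilton--Jacobi equations. arXiv:2502.09103.
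\bibitem{qi} J. Qi. Convergence rates for vanishing viscosity approximations of
possibly degenerate viscous Hamilton--Jacobi equations. arXiv:2607.05186.
\bibitem{davies} E. B. Davies. \emph{Heat Kernels and Spectral Theory}.
Cambridge University Press, 1989.
\bibitem{cs} P. Cannarsa, C. Sinestrari. \emph{Semiconcave Functions,
Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
\bibitem{kunita} H. Kunita. \emph{Stochastic Flows and Stochastic Differential
Equations}. Cambridge University Press, 1990.
\end{thebibliography}

\appendix
\section{Proof of Theorems}

We abbreviate $\Pb^{\pi_k},\E^{\pi_k},W^{\pi_k}$ to $\Pb^k,\E^k,W^k$. Every
stochastic integral whose expectation is taken has an integrand that is a
bounded multiple of an admissible process, so it is a true martingale.

\subsection{The Deterministic Planner}\label{app:det}

This subsection is needed only for the lookahead actor and uses
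Assumption~\ref{ass}. Put $C_0=T\|q\|_\infty+\|q_f\|_\infty$.

\emph{Regularity.} Consider the noise-free problem on a subinterval of $[0,T]$,
with running cost $q$ and a bounded, Lipschitz, semiconcave terminal cost.
Comparison with $u=0$ restricts the minimization to inputs with
$\int|u|^2\le C$. For these inputs, Gr\"onwall's inequality bounds the first
two derivatives of the trajectory with respect to its initial point. The cost
of each such input is thus uniformly Lipschitz and semiconcave in that point,
and so is the value $v$. Dynamic programming then makes $v$ Lipschitz in time.
By standard optimal control theory \cite[Chapter 7]{cs}, minimizers exist, and
at every point of differentiability
\begin{equation}\label{eq:HJ}
 \partial_tv+q+f^\top\partial_xv-\tfrac12|g^\top\partial_xv|^2=0
\end{equation}
and the first input of an optimal plan is $-g^\top\partial_xv$. This applies to
$\Vd$, so $K$ exists.

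\emph{The envelope.} The uncontrolled equation generates a flow of
diffeomorphisms \cite[Chapter 4]{kunita}. Hence the law of each $s_t$ is
equivalent to Lebesgue measure. Suppose that $|V^\pi|\le C_0$. Then
$|c_j|\le C_0$, and $c_j$ is continuous because $c_j+\frac K2|\cdot|^2$ is
convex. It follows that $\phi_j$ is $K$-semiconcave and bounded by $C_0$. A
minimizer in \eqref{eq:env} has $\frac K2|x-z|^2\le2C_0$, so $\phi_j$ is
$2\sqrt{KC_0}$-Lipschitz. Restricting $z$ to a countable dense set gives
\begin{equation}\label{eq:above}
 \phi_j(s_{T_j})\ge V^\pi_{T_j}\quad\text{a.s.}
\end{equation}
A $K$-semiconcave function $\psi$ is touched from above at every point by a
paraboloid $c+\frac K2|\cdot-z|^2$. Therefore
\begin{equation}\label{eq:least}
 V^\pi_{T_j}\le\psi(s_{T_j})\ \text{a.s.}\quad\Longrightarrow\quad
 \phi_j\le\psi .
\end{equation}

\emph{The premium.} By the above, $U(t,\cdot)$ is $K'$-semiconcave for some
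$K'>0$ that does not depend on $\pi,\lambda,H$ or $\kappa$. We fix
$\kappa\ge\frac12K'\sup\Tr\Xi$. We claim that on each interval $[T_{j-1},T_j)$
the process $Y^U_t=\lambda^{-1}\big(U(t,s_t)+\int_0^tq\,d\tau\big)$ satisfies
\begin{equation}\label{eq:YU}
 dY^U=\tfrac12|Z^U|^2dt+Z^U\cdot dW-d\Lambda^U,\qquad
 Z^U=\lambda^{-1/2}g^\top\partial_xU,
\end{equation}
with $\Lambda^U$ continuous and nondecreasing.

Extend $U$ constantly in time outside the interval, mollify it in $(t,x)$, and
apply It\^o's formula. The first derivatives of the mollifications converge
boundedly and almost everywhere. Since $s_t$ has a density, the corresponding
ordinary and stochastic integrals converge. The second-order term has drift at
most $\frac\lambda2K'\Tr\Xi\le\kappa\lambda$. In the limit,
\[
 U(t,s_t)-\int^t\big(\partial_tU+f^\top\partial_xU+\kappa\lambda\big)d\tau
 -\sqrt\lambda\int^t g^\top\partial_xU\cdot dW
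\]
is continuous and nonincreasing. Equation \eqref{eq:HJ}, with $q+\kappa\lambda$
in place of $q$, now gives \eqref{eq:YU}.

\subsection{Proof of Lemma~\ref{lem:newton}}\label{app:newton}

Call a bounded adapted c\`adl\`ag process $\bar Y$ an \emph{upper estimate} if
$\bar Y_T=S/\lambda$ and
\begin{equation}\label{eq:super}
 d\bar Y=\tfrac12|\bar Z|^2dt+\bar Z\cdot dW-d\Lambda,
\end{equation}
with $\bar Z$ admissible and $\Lambda$ nondecreasing. Let $\pi^+$ be the policy
$-\bar Z$, and mark its associated objects by $+$.

\emph{One improvement step.} We have
$d\bar Y=-\frac12|\bar Z|^2dt+\bar Z\cdot dW^+-d\Lambda$. Hence $\Lambda_T$ is
$\Pb^+$-integrable and
\begin{equation}\label{eq:improve}
 \bar Y_t-Y^+_t=\E^+_t[\Lambda_T-\Lambda_t]\ge0 .
\end{equation}
Put $G=\bar Y-Y^*\ge0$, and suppose that $G\le\Gamma$ for a constant $\Gamma$.
With $z=\bar Z-Z^*$,
\[
 dG=-\tfrac12|z|^2dt+z\cdot dW^+-d\Lambda .
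\]
In It\^o's formula for $e^G$, the terms in $|z|^2$ cancel. A jump of $\Lambda$
lowers $e^G$ by at most $e^\Gamma\Delta\Lambda$. Thus $e^G+e^\Gamma\Lambda$ is
a $\Pb^+$-submartingale. Since $G_T=0$, \eqref{eq:improve} gives
$e^{G_t}-1\le e^\Gamma(\bar Y_t-Y_t^+)$. The map
$x\mapsto x-e^{-\Gamma}(e^x-1)$ increases on $[0,\Gamma]$, so
\begin{equation}\label{eq:step}
 Y^+_t-Y^*_t\le G_t-e^{-\Gamma}(e^{G_t}-1)\le\Gamma-1+e^{-\Gamma}.
\end{equation}

\emph{The DMPC actor.} By \eqref{eq:Y}, $Y^{\pi_k}$ is an upper estimate with
$d\Lambda=\frac12|a_k+Z^{\pi_k}|^2dt$, and $\pi^+=\pi_{k+1}$.

\emph{The lookahead actor.} Inductively $-C_0\le V^{\pi_k}\le V^{\pi_0}\le
C_0$, so Appendix~\ref{app:det} applies. Put $\bar Y=\min(Y^{\pi_k},Y^U)$ on
$[0,T)$ and $\bar Y_T=S/\lambda$. By Tanaka's formula, \eqref{eq:super} holds
inside each interval, with $\bar Z=Z^U$ on $\{Y^U<Y^{\pi_k}\}$ and
$\bar Z=Z^{\pi_k}$ elsewhere; the local time only adds to $\Lambda$. By
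\eqref{eq:above}, $\bar Y_{T_j-}=Y^{\pi_k}_{T_j}\ge\bar Y_{T_j}$, so the jumps
also have the right sign. Thus $\bar Y\le Y^{\pi_k}$ is an upper estimate, and
again $\pi^+=\pi_{k+1}$.

In both cases, \eqref{eq:improve} and \eqref{eq:step} with $\Gamma=\Gamma_k$
prove the monotonicity and the recursion.

\emph{Counting rounds.} Since $e^x\le1+(e-1)x$ on $[0,1]$, the recursion gives
$e^{\Gamma_{k+1}}-1\le(e^{\Gamma_k}-1)/e$. After $\lceil\Gamma_k\rceil$ rounds
the gap is therefore at most $1$. The recursion also gives
$\Gamma_{k+1}\le\Gamma_k^2/2$, so $i$ further rounds bring the gap to at most
$2\cdot2^{-2^i}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $b_k=a_k-a_0$ and $p_k(t)=\Pb^k(A\mid\cF_t)$. Subtract \eqref{eq:Y} from
the equation \eqref{eq:Ystar} for the background cost, whose integrand is
$-a_0$. For any admissible $\pi_k$ this gives
\[
 dw_k=\tfrac12|b_k|^2dt+(-Z^{\pi_k}-a_0)\cdot dW^k,\qquad w_k(T)=r/\lambda .
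\]
Taking conditional expectations,
\begin{equation}\label{eq:budget}
 w_k(t)+\tfrac12\E^k_t\int_t^T|b_k|^2d\tau=\E^k_t[r/\lambda]\le M\,p_k(t).
\end{equation}

\emph{Part (a).} For DMPC, the equation for $w_k$ becomes
\begin{equation}\label{eq:w}
 dw_k=\tfrac12|b_k|^2dt+b_{k+1}\cdot dW^k,\qquad b_0=0 .
\end{equation}
By Lemma~\ref{lem:newton}, $w_k\ge w_0\ge0$. We may assume $Mp_k<1$, as the
claim is trivial otherwise. Define
\[
 \tau=T\wedge\inf\{t:Mp_k(t)\ge1\},\qquad D=\{Mp_k(\tau)\ge1\}\in\cF_\tau .
\]
The $\Pb^k$-martingale $p_k(\cdot)$ is continuous and ends at $\one_A$. As
$M\ge1$, we have $A\subset D$ almost surely. Optional stopping gives
$\Pb^k(D)\le Mp_k$.

On $[0,\tau]$, \eqref{eq:budget} gives $0\le w_k\le1$. It\^o's formula for
$w_k^2$ therefore yields
\[
 \E^k\int_0^\tau|b_{k+1}|^2dt\le\E^kw_k(\tau)^2\le\E^kw_k(\tau)\le Mp_k .
\]
Also $\E^k\int_0^T|b_k|^2dt\le2Mp_k$ by \eqref{eq:budget}. By Girsanov's
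theorem, the laws restricted to $\cF_\tau$ satisfy
\[
 \KL\big(\Pb^k|_{\cF_\tau}\,\big\Vert\,\Pb^{k+1}|_{\cF_\tau}\big)
 =\tfrac12\E^k\int_0^\tau|b_{k+1}-b_k|^2dt\le3Mp_k .
\]
For probability measures $P,Q$ and any event $D$, we have
\[
 \big(\sqrt{P(D)}-\sqrt{Q(D)}\big)^2\le\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2
 \le\KL(P\Vert Q).
\]
Hence
\[
 p_{k+1}\le\Pb^{k+1}(D)\le(1+\sqrt3)^2Mp_k\le8Mp_k .
\]
The bound on $w_k(0)$ follows from \eqref{eq:budget}.

\emph{Part (b).} We prove by induction that $p_k(t)\le\delta^{-k}p_0(t)$ for
all $t$. Fix $t$. Let $\tau$ be the first time from $t$ on at which
$p_0\ge\delta^{k+1}$, capped at $T$, and let
$D=\{p_0(\tau)\ge\delta^{k+1}\}\supset A$. On $[t,\tau)$, \eqref{eq:budget} and
the induction hypothesis give $w_k\le\delta M$, so $a_{k+1}=a_0$ there.
Therefore
\[
 p_{k+1}(t)\le\Pb^{k+1}(D\mid\cF_t)=\Pb^0(D\mid\cF_t)
 \le\delta^{-k-1}p_0(t).
\]
This completes the induction. \qed

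\subsection{Proof of Theorem~\ref{thm:binary}}\label{app:binary}

\emph{Step 1: reduction to one dimension.} Define smooth functions $F_k$ on
$[0,1]$, with derivatives $y_k=F_k'$, by $F_0(x)=Mx$ and
\begin{equation}\label{eq:ode}
 y_{k+1}'=y_k^2-2y_ky_{k+1},\qquad F_{k+1}(0)=0,\quad F_{k+1}(1)=M .
\end{equation}
The equation is linear in $y_{k+1}$, with positive homogeneous solution
$e^{-2F_k}$. It therefore has exactly one solution with integral $M$. We claim
that
\begin{equation}\label{eq:universal}
 w_k(t)=F_k(p_0(t)).
\end{equation}
For $k=0$ this is \eqref{eq:budget}. Write $dp_0=\sigma\cdot dW^0$, where
$\sigma$ is admissible because $p_0$ is bounded. If \eqref{eq:universal} holds
for $k$, then \eqref{eq:w} gives $b_{k+1}=y_k(p_0)\sigma$. Thus
$dp_0=y_k|\sigma|^2dt+\sigma\cdot dW^{k+1}$. Under $\Pb^{k+1}$, the process
$F_{k+1}(p_0)$ has drift
\[
 \big(y_ky_{k+1}+\tfrac12y_{k+1}'\big)|\sigma|^2=\tfrac12|b_{k+1}|^2
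\]
and terminal value $M\one_A$. By \eqref{eq:budget}, it equals $w_{k+1}$.

\emph{Step 2: shape of the iterates.} By \eqref{eq:ode},
$y_{k+1}'+y_{k+1}^2=(y_{k+1}-y_k)^2\ge0$. Hence $e^{F_k}$ is convex for every
$k$, the case $k=0$ being clear. This gives
\begin{equation}\label{eq:convex}
 e^{F_k(x')-F_k(x)}\ge1+y_k(x)(x'-x),\qquad x\,y_k(x)\ge1-e^{-F_k(x)} .
\end{equation}
Next,
\[
 \big(e^{2F_k}(y_{k+1}-y_k)\big)'=-e^{2F_k}(y_k'+y_k^2)\le0 .
\]
Since $y_{k+1}-y_k$ has integral zero, it follows that
$y_{k+1}(0)\ge y_k(0)\ge M$.

We show by induction that $y_k>0$ and $y_k'\le0$. Put $h=y_{k+1}-y_k/2$. Then
$y_{k+1}'=-2y_kh$ and $h'=-2y_kh-y_k'/2$. The induction hypothesis gives
\begin{equation}\label{eq:h}
 h(x)=h(0)e^{-2F_k(x)}
 +\tfrac12\int_0^x|y_k'(\xi)|\,e^{-2(F_k(x)-F_k(\xi))}d\xi .
\end{equation}
As $h(0)>0$, we get $h>0$. Thus $y_{k+1}>0$ and $y_{k+1}'\le0$. In particular,
every $F_k$ is increasing and concave.

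\emph{Step 3: growth of the slope at zero.} The first inequality in
\eqref{eq:convex} implies
\[
 \int_\xi^1e^{-2(F_k(x)-F_k(\xi))}dx\le\frac1{y_k(\xi)} .
\]
Integrate \eqref{eq:h} over $[0,1]$ and use $\int_0^1h=M/2$:
\[
 \frac M2\le\frac{h(0)}{y_k(0)}+\frac12\log\frac{y_k(0)}{y_k(1)} .
\]
The second inequality in \eqref{eq:convex} gives
$y_k(1)\ge1-e^{-M}\ge e^{-1}$. Therefore
\[
 \frac{y_{k+1}(0)}{y_k(0)}\ge\frac{M-\log y_k(0)}2 .
\]
The right side is at least $\theta M/4$ while
$\log y_k(0)\le(1-\theta/2)M$. Since $y_k(0)$ is nondecreasing in $k$,
\begin{equation}\label{eq:slope}
 y_k(0)\ge\min\big\{(\theta M/4)^k,\ e^{(1-\theta/2)M}\big\}.
\end{equation}

\emph{Step 4: the success probability.} Under $\Pb^{k+1}$, equation
\eqref{eq:w} reads
\[
 dw_k=\tfrac12\big(|b_{k+1}|^2+|b_{k+1}-b_k|^2\big)dt+b_{k+1}\cdot dW^{k+1}.
\]
Hence $e^{-w_k}$ is a bounded supermartingale. Its terminal value is $1$ on the
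complement of $A$. With \eqref{eq:convex}, we obtain
\[
 1-p_{k+1}\le e^{-F_k(p)}\le\frac1{1+y_k(0)\,p}.
\]
Together with \eqref{eq:slope} and $p\ge e^{-(1-\theta)M}$, this proves
\eqref{eq:success}.

\emph{Step 5: from success to optimality.} For $v\le0$, put
$\eta_k(v)=e^vy_k(e^v)-1$. Concavity gives $xy_k(x)\le F_k(x)\le M$. With
\eqref{eq:ode} and \eqref{eq:convex}, we have
\begin{equation}\label{eq:eta}
 \eta_{k+1}'=\eta_k^2-(1+2\eta_k)\eta_{k+1},\qquad
 -\frac1{y_k(0)e^v}\le\eta_k(v)\le M .
\end{equation}
Define
\[
 J=\lceil4\log_2M\rceil,\qquad L'=L+(8J+2)\log M,\qquad
 k_0=\Big\lceil\frac{L'}{\log(\theta M/4)}\Big\rceil,
\]
and, for $0\le j\le J$,
\[
 v_j=-L-8(J-j)\log M,\qquad \alpha_j=2^{-j}M+2M^{-3}.
\]
For large $M_\theta$ we have $L'\le(1-\theta/2)M$. Then \eqref{eq:slope} gives
$y_k(0)\ge e^{L'}$ for $k\ge k_0$. For these $k$, we have $\eta_k\ge-M^{-2}$
and $1+2\eta_k\ge\frac12$ on $[v_0,0]$.

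We claim that $\eta_{k_0+j}\le\alpha_j$ on $[v_j,0]$. For $j=0$ this follows
from \eqref{eq:eta}. Assume it for some $j<J$, and put $k=k_0+j$. On $[v_j,0]$,
\[
 \eta_k^2\le\tfrac12\alpha_j(1+2\eta_k).
\]
Indeed, $\eta_k^2\le\alpha_j\eta_k$ where $\eta_k\ge0$, and
$\eta_k^2\le M^{-4}\le\alpha_j/4$ elsewhere. By \eqref{eq:eta},
\[
 (\eta_{k+1}-\alpha_j/2)'\le-(1+2\eta_k)(\eta_{k+1}-\alpha_j/2),
\]
so $\eta_{k+1}(v)\le\alpha_j/2+Me^{-(v-v_j)/2}$. For $v\ge v_{j+1}$ this is at
most $\alpha_j/2+M^{-3}=\alpha_{j+1}$, which proves the claim.

Since $v_J=-L$ and $\alpha_J\le3M^{-3}$,
\[
 F_{k_0+J}(p)=M-\int_{-L}^0(1+\eta_{k_0+J})\,dv\ge M-L-3M^{-2}.
\]
The optimal gain is
\[
 w^*=Y^{\rm b}_0-Y^*_0=\log\E^0e^{r/\lambda}=\log(1-p+pe^M),
\]
which lies between $M-L$ and $M-L+e^{-\theta M}$. By \eqref{eq:gap}, for large
$M_\theta$,
\[
 \KL(\Pb^{k_0+J}\Vert\Pb^*)=w^*-F_{k_0+J}(p)\le3M^{-2}+e^{-\theta M}\le1/M .
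\]
Enlarge $M_\theta$ so that $\log(\theta M/4)\ge\frac12\log M$ and
$17J+5\le100\log M$. Then
\[
 k_*\le k_0+J\le\frac L{\log(\theta M/4)}+17J+5,
\]
which gives the upper bound in \eqref{eq:kstar}.

\emph{Step 6: the lower bound.} For large $M_\theta$, we have
$w_{k_*}(0)\ge M-L-1/M\ge\theta M/2$. Theorem~\ref{thm:lower}(a) then gives
$(8M)^{k_*}p\ge\theta/2$, which is the lower bound in \eqref{eq:kstar}. \qed

\subsection{Proof of Theorem~\ref{thm:look}}\label{app:look}

Let $\Psi(t,x)$ be the expectation of
$\exp\big(-\lambda^{-1}(\int_t^Tq\,d\tau+q_f(s_T))\big)$ for the uncontrolled
system started at $(t,x)$. Then $V^*=-\lambda\log\Psi$ is the optimal
cost-to-go. Below, constants $C$ do not depend on $\lambda$ or $H$.

\begin{lemma}\label{lem:visc}
Under Assumption~\ref{ass}, we have
$\Vd-V^*\le\frac d2\lambda\log(1/\lambda)+C\lambda$ everywhere.
\end{lemma}

\begin{proof}
We first show that $|\partial_xV^*|\le C$. Let $N_\tau$ be the derivative of
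the uncontrolled flow with respect to its initial point, in a unit direction.
It\^o's formula and Gr\"onwall's inequality give
$\E|N_\tau|^\nu\le e^{C(\nu+\lambda\nu^2)}$ for $\nu\ge2$. We also have
$d\Pb^*/d\Pb\le e^{2C_0/\lambda}$. With $\nu=2/\lambda$,
\[
 \E^*|N_\tau|\le\big(e^{2C_0/\lambda}\,\E|N_\tau|^\nu\big)^{1/\nu}\le C .
\]
The directional derivative of $V^*$ equals
$\E^*[\int_t^T\partial_xq\cdot N_\tau\,d\tau+\partial_xq_f\cdot N_T]$, so it is
bounded.

For each $\lambda$, smoothness of the flow shows that $\Psi$ has bounded state
derivatives and solves the backward Kolmogorov equation
\[
 \partial_t\Psi=\frac q\lambda\Psi-\tilde f^\top\partial_x\Psi
 -\frac\lambda2\dv(\Xi\,\partial_x\Psi),\qquad
 \tilde f=f-\frac\lambda2\dv\Xi .
\]
Fix $x_0$, and put
\[
 \Theta=\frac{2\Vd}\lambda-|x-x_0|,\qquad Q(t)=\int\Psi^2e^\Theta dx .
\]
The weight $e^\Theta$ is Lipschitz and decays exponentially, so we may
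integrate by parts. Completing the square gives
\[
 |g^\top\partial_x\Psi|^2+\Psi\,g^\top\partial_x\Theta\cdot g^\top\partial_x\Psi
 \ge-\tfrac14\Psi^2|g^\top\partial_x\Theta|^2 .
\]
Hence, for almost every $t$,
\[
 Q'(t)\ge\int\Psi^2e^\Theta\Big(\partial_t\Theta+\frac{2q}\lambda
 +\tilde f^\top\partial_x\Theta+\dv\tilde f
 -\frac\lambda4|g^\top\partial_x\Theta|^2\Big)dx .
\]
The terms of order $1/\lambda$ in the bracket add up to $2/\lambda$ times the
left side of \eqref{eq:HJ} for $\Vd$, so they vanish almost everywhere. The
other terms are bounded. Thus $Q'\ge-CQ$, and
\[
 \int e^{2(\Vd-V^*)(t,x)/\lambda}\,e^{-|x-x_0|}dx=Q(t)\le e^{CT}Q(T)
 =e^{CT}\int e^{-|x|}dx .
\]
Restrict the integral to $|x-x_0|\le\lambda$. Since $\Vd-V^*$ is $C$-Lipschitz
in $x$, we get $\lambda^de^{2(\Vd-V^*)(t,x_0)/\lambda}\le C$.
\end{proof}

We now show by induction on $k\le n$ that, almost surely,
\begin{equation}\label{eq:sweep}
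 V^{\pi_k}_t\le\Vd(t,s_t)+\kappa\lambda(T-t)\qquad
 \text{for }T_{n-k}\le t\le T .
\end{equation}
For $k=0$, both sides equal $q_f(s_T)$. Assume \eqref{eq:sweep} for some $k<n$,
and put $j=n-k$. The function $\Vd(T_j,\cdot)+\kappa\lambda(T-T_j)$ is
$K$-semiconcave, so by \eqref{eq:least} it dominates $\phi_j$. Deterministic
dynamic programming then gives
\[
 U(t,\cdot)\le\Vd(t,\cdot)+\kappa\lambda(T-t)\qquad
 \text{for }T_{j-1}\le t<T_j .
\]
By \eqref{eq:improve}, $V^{\pi_{k+1}}_t\le\min(V^{\pi_k}_t,U(t,s_t))$ for
$t<T$. This proves \eqref{eq:sweep} for $k+1$.

For $k=n=T/H$, \eqref{eq:sweep} and Lemma~\ref{lem:visc} give
$\Gamma_n\le\frac d2\log(1/\lambda)+C$. Lemma~\ref{lem:newton} yields the
stated number of rounds. The last assertions follow from \eqref{eq:chi},
conditioned on the initial state, and from $(1-x)^{-1/2}\le1+x$ on
$[0,\frac12]$. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

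Given the initial state, the task is sparse with $S^{\rm b}=0$,
$\bar r=\max\rho$ and $A=\{s_T\in\operatorname{supp}\rho\}$. By compactness,
the uncontrolled noise-free trajectories from $\mathcal K$ end at a uniformly
positive distance from the support. By Gr\"onwall's inequality, success under
$\pi_0$ requires $\sup_t|\sqrt\lambda\int_0^tg\,dW|$ to exceed a positive
constant. Since $g$ is bounded, the exponential martingale inequality gives
$p\le2d\,e^{-c_1/\lambda}$ for some $c_1>0$.

By Theorem~\ref{thm:lower}(a), the DMPC iterates satisfy
\[
 V^{\pi_k}_0\ge-2d\,\bar r\,(8\bar r/\lambda)^ke^{-c_1/\lambda}.
\]
The right side tends to zero uniformly for
$k\le c_1/(2\lambda\log(1/\lambda))$. On the other hand, \eqref{eq:sweep} gives
$V^*(0,\cdot)\le\Vd(0,\cdot)+\kappa\lambda T$. For small $\lambda$ this is
negative and bounded away from zero on $\mathcal K$, which proves (a). Part (b)
is Theorem~\ref{thm:look} with $\varepsilon=\lambda$. \qed

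\end{document}
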